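\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\relu}{\operatorname{ReLU}}
\title{Balanced cut trees localize at the optimal rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A balanced tree halves each of $k$ classes at every node. Nothing in this
requirement makes its leaves small. We prove that they localize automatically
when each cut consists of at most $k$ parallel hyperplanes with a random
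normal. Suppose the data have doubling dimension $m$ and can be covered by $N$
sets of diameter $r$. Whichever bisectors are chosen, at depth
$\log_2N+O((k+m)\log(2km)+\log(1/\varepsilon))$ all but an expected fraction
$\varepsilon$ of the leaves meet the data in $k$ sets of diameter at most $r$.
The number $k$ and the leading term are best possible, and the ambient
dimension does not enter. It follows that exactly balanced trees attain the
minimax rate of classification for H\"older class probabilities, with local
networks of bounded width and a construction in nearly linear time. Affine
leaves suffice for two classes, and for any number of separated classes.
For $k=1$ the theorem gives the optimal quantization rate for ordinary median
random projection trees. Balanced trees with one hyperplane at each node can,
in contrast, be forced to have error close to one half at every depth.
\end{abstract}

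\section{Introduction}

\subsection{Simultaneous bisection and its regions}

Let $X_1,\ldots,X_k\subset\R^d$ be the classes of a training sample.
Musin~\cite{Musin} proposed to classify new points by a tree in which every
cut halves every class and every leaf carries a small classifier of its own.
We call such a tree \emph{balanced}. Its cuts reveal nothing about the labels,
so they are useful only if they leave an easy problem in each leaf.

A classical one-dimensional theorem supplies many balanced cuts; see
\cite{HobbyRice,GoldbergWest}.

\begin{theorem}[Necklace theorem]\label{thm:necklace}
Given $k$ disjoint finite subsets of the line, each of even size, one can cut
the line at no more than $k$ other points so that alternate intervals together
contain half of each set. The same holds for $k$ finite measures without atoms.
\end{theorem}

If the sample points are distinct, the theorem applies to their projections
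on almost any direction. The resulting cut is the sign of a one-hidden-layer
ReLU function of width at most $k$~\cite{Musin}. Balanced trees therefore exist
in abundance. The problem singled out as central in~\cite{Musin} is to find,
reliably, one whose regions have useful geometry. The revised
version~\cite{Musin2} exhibits two balanced trees for the same classes with
optimal affine-leaf errors zero and at least $1/8$. It obtains small regions
for classes near ordered graphs over a common uniform base, when the cuts are
made for the distributions rather than for a sample.

One obstruction is evident. A leaf meets every class, so it cannot be small
when the classes lie far apart. The most one can ask in general is that it
consist of $k$ small pieces.

\subsection{Localization to \texorpdfstring{$k$}{k} pieces}

Our main result, Theorem~\ref{thm:main}, says that this happens for arbitrary
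classes, at the optimal rate, and without any search among bisectors. At each
node draw a new random direction and take \emph{any} cut given by
Theorem~\ref{thm:necklace}. If the data have doubling dimension $m$ and covering
number $N(r)$ at scale $r$, then at depth
\begin{equation}\label{eq:depth}
 H=\log_2N(r)+2\log_2(1/\varepsilon)+O\bigl((k+m)\log(2km)\bigr)
\end{equation}
all but an expected fraction $\varepsilon$ of the leaves consist of $k$ pieces
of diameter at most $r$. An optimal covering, designed with no constraint at
all, already needs $\log_2N(r)$ binary decisions. The excess
in~\eqref{eq:depth} is independent of the scale.

There are three consequences for classification.
\begin{enumerate}
\item Any classes at a positive distance from one another are classified by
affine leaves, at a cost logarithmic in their covering number. A global ReLU
network of any depth may need a power of that number
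(Theorem~\ref{thm:separated}). This gives an answer to the question on
prediction cost in~\cite{Musin}.
\item For overlapping classes, balanced trees built from a finite sample are
consistent and attain the minimax rate, with no logarithmic loss
(Theorem~\ref{thm:minimax}).
\item For fixed $k$, a tree with the guarantees in the preceding item can be
built in nearly linear time, and the construction always reaches the
prescribed depth (Proposition~\ref{prop:algorithm}).
\end{enumerate}

\subsection{Needles and random projection trees}

Repeated bisection by single hyperplanes is the basis of the localization
method of Payne and Weinberger, Gromov and Milman, and Lov\'asz and
Simonovits~\cite{PW,GM,LS}. For two measures it produces thin needles. A needle
can cross the class boundary many times, and Proposition~\ref{prop:hyperplanes}
shows that this may be unavoidable. Our theorem is a quantitative counterpart
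in which the needle is replaced by its smallest possible substitute, two points.

For $k=1$ our tree is the random projection tree with median splits. Dasgupta
and Freund~\cite{DF} proved that, with randomly displaced thresholds,
$O(m\log m)$ levels halve the diameters of cells; see~\cite{DK} for reduction
by larger factors. This leads to regression rates of the form
$n^{-2/(2+O(m\log m))}$~\cite{KD}. Their quantization bound~\cite{DFVQ} uses
additional spherical cuts and also loses a constant factor in the exponent.
The estimate of~\cite{DF} controls all cells, whereas ours controls most cells.
In exchange, the loss of $m\log m$ levels is paid once, the exponent is exact,
and the thresholds are arbitrary. To our knowledge this is new even for $k=1$.
Minimax rates are known for oblique random tessellations drawn independently
of the data~\cite{OT}; these do not have prescribed counts.

\subsection{Method and scope of the paper}

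We have no control over the thresholds, so we treat them as chosen by an
adversary. The proof counts the small sets that survive in a leaf. As
in~\cite{DF}, it starts from the fact that a random projection usually
separates two distant small sets. Counting pairs, as in Kaufman's proof of the
projection theorem~\cite{Kaufman}, then shows that no threshold can divide
many of them. Their number is therefore almost exactly halved at each level.

Section~\ref{sec:main} proves the theorem and its consequences.
Section~\ref{sec:other} examines other families of cuts. Single hyperplanes
fail, polynomials of essentially the least possible order of degree succeed,
and ReLU cuts of width $O(k)$ can imitate any decision tree with affine tests.
The results are theoretical, and we have not tried to make the constants small.

\section{Random balanced partitions and their classifiers}\label{sec:main}

\subsection{The tree and the localization theorem}

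Let $X\subset\R^d$ be nonempty and bounded. It may be the sample or the support
of a distribution. Write $N(r)$ for the least number of sets of diameter at
most $r$ that cover $X$. We say that $X$ has \emph{doubling dimension} at most
$m\ge1$ if each of its subsets is a union of at most $2^m$ sets of at most half
its diameter. One may always take $m=4d$. By iteration,
\begin{equation}\label{eq:doubling}
 \begin{gathered}
 \text{a subset of $X$ of diameter at most $s$ is a union of at most}\\
 \text{$(2t)^m$ sets of diameter at most $s/t$, for every $t\ge1$.}
 \end{gathered}
\end{equation}

\begin{definition}
A \emph{$k$-fold cut} with direction $g$ divides space according to the sign of
$\pm\prod_i(g^{\mathsf T}x-t_i)$, where there are at most $k$ distinct
\emph{thresholds} $t_i$. Zeros go to the left child. A tree of such cuts has
\emph{random directions} if its directions are independent standard Gaussian
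vectors, independent of the data. The thresholds at a node may be any
measurable functions of the data and of the directions at that node and its
ancestors.
\end{definition}

If the sample points are distinct and $2^H$ divides every class size,
Theorem~\ref{thm:necklace} almost surely gives a balanced tree of this kind of
depth $H$. The same is true for measures without atoms, since almost all their
projections have no atoms~\cite{Musin}. Each leaf then holds the fraction
$2^{-H}$ of each class. A proportion of leaves is thus also a proportion of
the data. Balance will be used only through this observation.

\begin{theorem}[Localization]\label{thm:main}
There is an absolute constant $c$ with the following property. Let $X$ have
doubling dimension at most $m$, let $r>0$, and let $j\ge1$ be an integer.
Consider any complete tree of $k$-fold cuts with random directions and depth
$H\ge\log_2N(r)+j$. The expected proportion of leaves whose intersection with
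$X$ cannot be covered by $k$ sets of diameter at most $r$ is at most
\[
 (2kmj)^{c(k+m)}\,2^{-j}.
\]
\end{theorem}

The first factor is at most $2^{j/2}$ once $j$ exceeds a constant multiple of
$(k+m)\log(2km)$. This gives~\eqref{eq:depth}.

For the proof, descend from the root by tossing a fair coin at each node. Let
$C_h$ be the part of $X$ in the region reached after $h$ steps. We use only
three properties of this sequence. Given the past, the next direction is
standard Gaussian. Once the cut has been chosen, each side is selected with
probability $1/2$. Finally, $C_{h+1}$ is a subset of $C_h$ lying on the selected
side.

\subsection{Shadows of small sets}

The \emph{shadow} of a set $A$ is the smallest closed interval containing
$g^{\mathsf T}x$ for all $x\in A$. If the shadow contains no threshold, then $A$
lies on one side of the cut.

\begin{lemma}\label{lem:shadow}
There is an absolute constant $c_0\ge4$ such that the following holds with
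$\kappa=c_0\sqrt m$. If $A,A'\subset X$ have diameter at most $s$, and $a\in A$,
$a'\in A'$ are at distance $L>0$, then the shadows of $A$ and $A'$ meet with
probability at most $\kappa s/L$.
\end{lemma}

\begin{proof}
We may assume $L\ge4s$. Put $v=(a-a')/L$ and write $g=g_1v+g'$, where
$g'\perp v$ is independent of the standard normal variable $g_1$. Set
\[
 W=\sup_{x\in A}|g'^{\mathsf T}(x-a)|+\sup_{x\in A'}|g'^{\mathsf T}(x-a')|.
\]
If the shadows meet, then $|g_1|L\le2s|g_1|+W$, so $|g_1|\le2W/L$. By
independence this has probability at most $2\E W/L$. Dudley's entropy
inequality~\cite[Section~8.1]{Vershynin} and~\eqref{eq:doubling} give
\[
 \E W\le C\int_0^s\sqrt{m\log(2s/t)}\,dt\le C's\sqrt m
\]
with absolute constants.
\end{proof}

\begin{lemma}\label{lem:step}
Condition on the first $h$ steps and fix a family of $w\ge1$ subsets of $X$.
Let $q$ be the probability that two shadows meet at the next step, averaged
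over all $w^2$ ordered pairs of members. The expected number of members that
meet $C_{h+1}$ is at most $\frac w2(1+\sqrt{kq})$.
\end{lemma}

\begin{proof}
Assign each member whose shadow contains a threshold to one such threshold.
Let $S_i$ members be assigned to the $i$th threshold, and put $S=\sum_iS_i$.
Members with the same threshold have intersecting shadows. Hence
$\E\sum_iS_i^2\le qw^2$, however the thresholds are chosen. Since
$S^2\le k\sum_iS_i^2$, we get $\E S\le w\sqrt{kq}$. Each of the other $w-S$
members meets $C_{h+1}$ with probability at most $1/2$. The expectation in
question is therefore at most $(w+\E S)/2$.
\end{proof}

\subsection{The first \texorpdfstring{$\log_2N(r)$}{log N(r)} levels}

The relative loss in Lemma~\ref{lem:step} decreases as a power of the number of
surviving sets. Consequently its total effect stays bounded, however many
levels there are.

\begin{proposition}\label{prop:first}
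If $h\ge\log_2N(r)$, then $C_h$ is covered by $w_h$ subsets of $X$ of diameter at
most $2r$, where $\E w_h\le(36k\kappa)^{m+1}$.
\end{proposition}

\begin{proof}
Choose a maximal set of centres in $X$ with mutual distances greater than $r$.
There are at most $N(r)$ of them. Assigning each point to a nearest centre
divides $X$ into cells of diameter at most $2r$. Let $w_h$ count the cells that
meet $C_h$.

Consider any $w\ge1$ cells, and let $t\ge1$. By~\eqref{eq:doubling}, at most
$(4t)^m$ centres lie within distance $tr$ of a given centre. Applying
Lemma~\ref{lem:shadow} to the remaining pairs gives
$q\le(4t)^m/w+2\kappa/t$. With $4t=w^{1/(m+1)}$ this becomes
\[
 q\le9\kappa w^{-1/(m+1)}.
\]
If that choice makes $t<1$, the same bound holds because its right side exceeds
one.

Put $\beta=1/(2m+2)$, $b=3\sqrt{k\kappa}$ and $a_h=\E w_h$.
Lemma~\ref{lem:step} and Jensen's inequality give
$a_{h+1}\le\frac12(a_h+ba_h^{1-\beta})$. Since $(1+x)^\beta\le1+\beta x$,
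\[
 a_{h+1}^\beta\le2^{-\beta}(a_h^\beta+\beta b).
\]
This recursion is linear in $a_h^\beta$. For $2^h\ge N(r)\ge a_0$ it yields
\[
 a_h^\beta\le(2^{-h}a_0)^\beta+\frac{\beta b}{2^\beta-1}
 \le1+\frac b{\log2}\le2b.
\]
Raising to the power $2m+2$ proves the claim.
\end{proof}

\subsection{From many pieces to \texorpdfstring{$k$}{k}}

The preceding argument cannot go much further, because one threshold may divide
many sets that lie close together. We now put such concentrations aside as they
appear. Only a few can appear along one path.

\begin{proposition}\label{prop:second}
Suppose that the current region is covered by $w\ge1$ nonempty subsets of $X$ of
diameter at most $s$. For an integer $j\ge1$ put
\[
 M=3kj^3,\qquad\Lambda=24\kappa^2k^3j^3.
\]
After $j$ further steps the region is covered by $k$ sets of diameter at most
$\Lambda s$, except with conditional probability at most
$33jM^{k+1}w\,2^{-j}$.
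\end{proposition}

\begin{proof}
Count time from the current step. We may assume $w\le2^j$. Choose a
representative point in each of the given sets, and put
\[
 \delta=\frac1{2kj^2},\qquad R=\frac{\kappa s}{\delta}.
\]
Initially all the sets are called \emph{free}. At each time $h=0,\ldots,j$,
first discard the free sets that miss $C_h$. Then repeat the following
operation as long as possible. If there is a free set $A$ such that at least a
fraction $\delta$ of the free sets have representatives within distance $R$ of
the representative of $A$, unite those sets into a \emph{group}. They cease to
be free, and the group takes the representative of $A$. At all times $C_h$ is
covered by the groups and the free sets.

A group has diameter at most $2R+2s\le3R$. The number of free sets never
increases, and each operation multiplies it by at most $1-\delta$. Hence the
number of groups is at most $1+\delta^{-1}\log w\le M$.

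When no operation is possible, Lemma~\ref{lem:shadow} shows that the free sets
have $q\le\delta+\kappa s/R=2\delta$. Thus $\sqrt{kq}\le1/j$. By
Lemma~\ref{lem:step}, the expected number of free sets left at time $h\le j$ is
at most $w2^{-h}(1+1/j)^h\le ew2^{-h}$. If $\tau$ is the first time at which none
is left, then
\begin{equation}\label{eq:tau}
 \Prob(\tau>j)\le ew2^{-j},\qquad
 \Prob(\tau=h)\le2ew2^{-h}\quad(0\le h\le j).
\end{equation}

Condition on the history up to time $\tau=h\le j$. The groups are now fixed.
Put $R'=3k^2j\kappa R$, and call a family of groups \emph{spread} if their
representatives have mutual distances greater than $R'$. Fix a spread family of
$k+1$ groups. At each later step their shadows are pairwise disjoint, except
with probability at most
\[
 \binom{k+1}2\frac{3\kappa R}{R'}\le\frac1j.
\]
When the $k+1$ shadows are disjoint, one of them contains no threshold. The
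corresponding group then misses the next region with probability at least
$1/2$. Hence all $k+1$ groups meet $C_j$ with probability at most
\[
 \left(\frac{1+1/j}2\right)^{j-h}\le e2^{h-j}.
\]
There are at most $M^{k+1}$ such families. In view of~\eqref{eq:tau}, the
probability that $\tau>j$, or that all members of some such family meet $C_j$,
is at most
\[
 \bigl(e+2e^2(j+1)M^{k+1}\bigr)w2^{-j}\le33jM^{k+1}w2^{-j}.
\]

Outside this event, a maximal spread family among the groups meeting $C_j$ has
at most $k$ members. The balls of radius $R'+3R$ about their representatives
cover $C_j$. Their diameter is at most $4R'=\Lambda s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:first} at depth $H-j$, and put $s=r/\Lambda$.
By~\eqref{eq:doubling}, the set $C_{H-j}$ is covered by at most
$(4\Lambda)^mw_{H-j}$ subsets of $X$ of diameter at most $s$. If it is nonempty,
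apply Proposition~\ref{prop:second} to the last $j$ steps. Taking expectations
bounds the probability of an exceptional leaf by
\[
 33jM^{k+1}(4\Lambda)^m(36k\kappa)^{m+1}2^{-j}.
\]
Since $\kappa=c_0\sqrt m$, this has the stated form.
\end{proof}

Let $\rho$ be the infimum of the numbers $r$ for which the random set $C_H$ can
be covered by $k$ sets of diameter at most $r$.

\begin{corollary}[Rate of localization]\label{cor:rate}
Suppose that $X$ has diameter at most one and $N(r)\le Ar^{-p}$ for $0<r\le1$.
For $0<\alpha<p$ and every $H$,
\[
 \E\rho^\alpha\le C2^{-\alpha H/p},
\]
where $C$ depends only on $k,m,A,p$ and $\alpha$.
\end{corollary}

\begin{proof}
Put $r_j=(A2^{j-H})^{1/p}$. Then $\Prob(\rho>r_j)\le(2kmj)^{c(k+m)}2^{-j}$, by
Theorem~\ref{thm:main} if $r_j\le1$ and trivially otherwise. In the bound
\[
 \E\rho^\alpha\le r_1^\alpha+\sum_{j\ge1}r_{j+1}^\alpha\Prob(\rho>r_j)
\]
the factor $2^{-\alpha H/p}$ can be taken out, and the remaining series
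converges because $\alpha<p$.
\end{proof}

The number of pieces cannot be lowered, as $k$ separated classes show. Neither
can the rate be improved. If the classes together are uniform on $[0,1]^p$ and
half the leaves are covered by $k$ sets of diameter $r$, comparison of volumes
gives $k2^Hr^p\ge1/2$. This applies to balanced trees with cuts of any kind.

For $k=1$ and $p>2$, the corollary says that median splits in random directions
have mean squared quantization error $O(2^{-2H/p})$. Suppose a Lipschitz
function is observed at $n$ points with independent centred noise of bounded
variance. Averaging within leaves then has mean squared error
$O(2^{-2H/p}+2^H/n)$ at those points. At the best depth this is
$O(n^{-2/(2+p)})$, with a constant independent of the ambient dimension.

\subsection{Separated classes and the cost of prediction}

For separated classes, the $k$ pieces of a leaf must be its $k$ classes. The
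local problem is then as simple as it can be.

\begin{theorem}[Affine leaves]\label{thm:separated}
Let $k$ classes, given by samples or by measures without atoms, lie in bounded
sets $S_1,\ldots,S_k$ at mutual distances at least $\Delta>0$. Let
$X=\bigcup_iS_i$ have doubling dimension at most $m$.
\begin{enumerate}
\item[(a)] Every balanced tree of $k$-fold cuts with random directions, of the
depth~\eqref{eq:depth} with $r=\Delta/3$, admits affine leaf scores with expected
error at most $\varepsilon$ on each class. A prediction uses at most
$H(d+k)+dk$ multiplications.
\item[(b)] Place a large even number $n$ of unit discs in the plane, at mutual
distances at least one. Divide them equally between two classes, each uniformly
distributed on its discs. The trees in~(a) use $O(\log(n/\varepsilon))$
multiplications. For most divisions, every feedforward ReLU network with error
at most $1/4$ has $\Omega(\sqrt n)$ weights and biases, whatever its depth.
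\end{enumerate}
\end{theorem}

\begin{proof}
(a) Suppose the intersection $C$ of a leaf with $X$ is covered by $k$ sets of
diameter at most $\Delta/3$. Each covering set meets at most one $S_i$, and by
balance $C$ meets every $S_i$. Hence each $C\cap S_i$ lies in one covering set.
Choose $z_i\in C\cap S_i$. A point of $C\cap S_i$ is within $\Delta/3$ of $z_i$ and
at least $\Delta$ from the other chosen points. The affine scores
$2z_i^{\mathsf T}x-\|z_i\|^2$ therefore classify all of $C$ correctly. By
Theorem~\ref{thm:main}, the other leaves hold an expected fraction at most
$\varepsilon$ of each class. In its ReLU form, each cut needs one projection and
at most $k$ further products.

(b) Here $N(1/3)=O(n)$, which gives the first assertion. Suppose a network has
error at most $1/4$. By averaging, it has error at most $1/4$ on some common
translate of the $n$ centres. Changing the biases gives the same error on the
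centres themselves.

There are $2^{O(W\log W)}$ architectures with at most $W$ weights and biases,
and each has VC dimension $O(W^2)$~\cite{GJ}. If $W$ is a sufficiently small
multiple of $\sqrt n$, Sauer's lemma shows that together they produce at most
$2^{n/10}$ labellings of the centres. Each labelling is within Hamming distance
$n/4$ of at most $2^{0.82n}$ labellings. This accounts for a vanishing proportion
of the $\binom n{n/2}$ divisions.
\end{proof}

Part~(a) applies, for example, to the curves $y=\sin\omega x$ and
$y=\sin\omega x+a$, $0\le x\le2\pi$, considered in~\cite{Musin}. For $\omega\ge2$
and $0<a\le1$ the cost is $O(\log(\omega/(a\varepsilon)))$. The two curves may
carry unrelated distributions. As for any tree, the saving concerns prediction;
all the leaves must still be stored.

\subsection{Overlapping classes and the minimax rate}

Now let $(x_i,y_i)$, $1\le i\le n$, be independent copies of a pair $(x,y)$ with
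$y\in\{1,\ldots,k\}$. Assume that the law of $x$ has no atoms and that its support
$S$ has diameter at most one. Write $\eta_a(x)=\Prob(y=a\mid x)$. The risk of a
classifier is $R(f)=\Prob(f(x)\ne y)$, and its least possible value is
$R^*=\E(1-\max_a\eta_a(x))$.

Fix $K\ge k$ and a depth with $2^H\le n$. Discard fewer than $2^H$ observations
of each class, so that the class sizes become divisible by $2^H$. On the
remaining sample build any balanced tree of $K$-fold cuts with random
directions. Fit each leaf from its own observations as follows.
\begin{enumerate}
\item Choose $K$ observations as centres, each as far as possible from the
preceding ones, as in~\cite{Gonzalez}. If there are fewer than $K$, take all.
\item Choose a unit vector $u$ with
$|u^{\mathsf T}(z-z')|>K^{-3}\|z-z'\|$ for all distinct centres $z,z'$.
\item Assign each point to the centre nearest to it in the projection on $u$.
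Give each centre the majority label of the observations assigned to it.
\end{enumerate}
For the second step, normalize a standard Gaussian vector in the span of the
differences of the centres. Its length exceeds $K$ with probability at most
$1/4$. Its component along some difference is at most $K^{-2}$ in absolute value
with probability at most $1/2$. So it succeeds with probability at least $1/4$.
Almost surely, a small perturbation of $u$ removes all ties among the
observations in the third step.

The resulting rule is a ReLU network of width at most $K$. Place the coordinate
vector of each centre's label at the knot $u^{\mathsf T}z$, interpolate linearly,
and extend by constants. For $K=2$ the same predictions are given by affine
scores. Denote the classifier of the whole tree by $\widehat f$.

\begin{theorem}[Consistency and optimal rate]\label{thm:minimax}
If $H\to\infty$ and $2^H/n\to0$, then $\E R(\widehat f)\to R^*$.

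Suppose, moreover, that the covering numbers of $S$ are at most $Ar^{-p}$ for
$r\le1$, and that $\|\eta(x)-\eta(x')\|_\infty\le L\|x-x'\|^\alpha$, where
$0<\alpha\le1$ and $\alpha<p$. If $2^H$ is within a factor two of
$n^{p/(2\alpha+p)}$, then
\[
 \E R(\widehat f)-R^*\le Cn^{-\alpha/(2\alpha+p)},
\]
where $C$ depends only on $K,d,A,L,p$ and $\alpha$.
\end{theorem}

\begin{proof}
The tree depends on the labels, so we need a uniform deviation bound. Let
$\mathcal G$ consist of all classifiers given by a depth-$H$ tree of $K$-fold
cuts with, in each leaf, a step function of one linear form having at most $K$
steps. Fix $w\ge2^H$ points. At a node reached by $w_v$ of them, $K$ halfspaces
have at most $(w_v+1)^{K(d+1)}$ joint traces. The numbers $w_v$ at each depth sum
to $w$. By concavity, the logarithm of the number of restrictions of
$\mathcal G$ to these points is at most
\[
 K(d+1)\sum_{h=0}^H2^h\log(w2^{-h}+1)+2^HK\log k
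 \le C2^H\log(2w/2^H).
\]
This is less than $w\log2$ when $w/2^H$ is large. The error sets
$\{(x,y):f(x)\ne y\}$, $f\in\mathcal G$, therefore have VC dimension $O(2^H)$.

Let $R_n$ be the empirical error on all $n$ observations, and put
$\Gamma=\sup_{\mathcal G}|R_n-R|$. For a class of VC dimension $V$, the expected
uniform deviation is $O(\sqrt{V/n})$~\cite[Section~8.3]{Vershynin}. Thus
$\E\Gamma\le C\sqrt{2^H/n}$. Also put
\[
 \overline R_n(f)=\frac1n\sum_i\bigl(1-\eta_{f(x_i)}(x_i)\bigr),\qquad
 \overline\Gamma=\sup_{\mathcal G}|\overline R_n-R|.
\]
For fixed $f$, the number $\overline R_n(f)$ is the conditional expectation of
$R_n(f)$ given the coordinates. Jensen's inequality gives
$\E\overline\Gamma\le\E\Gamma$.

Suppose the observations in a leaf $v$ are covered by $K$ sets of diameter at
most $\rho_v$, with $\rho_v$ minimal. Each of them is within $\rho_v$ of a centre.
Otherwise that observation and the centres would be $K+1$ points at mutual
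distances greater than $\rho_v$. Let $z$ be such a nearby centre for an
observation $x$, and let $z'$ be the centre assigned to $x$. Then
$|u^{\mathsf T}(z-z')|\le2\rho_v$, and hence
\begin{equation}\label{eq:assigned}
 \|x-z'\|\le(1+2K^3)\rho_v\le3K^3\rho_v.
\end{equation}

Let $\widetilde\eta:S\to\R^k$ be any function satisfying the H\"older condition
with parameters $L$ and $\alpha$. Define $f\in\mathcal G$ using the same tree and
assignments as $\widehat f$, but label each centre $z$ by a largest coordinate of
$\widetilde\eta(z)$. By~\eqref{eq:assigned}, a retained observation $x$ in the
leaf $v$ satisfies
\[
 \max_a\eta_a(x)-\eta_{f(x)}(x)
 \le2\|\eta(x)-\widetilde\eta(x)\|_\infty+6LK^3\rho_v^\alpha.
\]
The majority labels make no more errors than $f$ on the retained sample.
Consequently
\[
 R(\widehat f)\le R_n(f)+\frac{k2^H}n+\Gamma
 \le\overline R_n(f)+\frac{k2^H}n+2\Gamma+\overline\Gamma.
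\]
All leaves contain equally many retained observations. Averaging the pointwise
bound, and allowing once more for the discarded ones, gives
\begin{equation}\label{eq:oracle}
 \E R(\widehat f)-R^*\le
 2\E\|\eta(x)-\widetilde\eta(x)\|_\infty+6LK^3\,\E\rho^\alpha+C\sqrt{2^H/n},
\end{equation}
where $\rho$ is the value of $\rho_v$ at a uniformly chosen leaf.

Condition on the sample and apply the localization results with $K$ in place
of $k$. The sample has doubling dimension at most $4d$, and its covering numbers
are at most those of $S$. For the rate, take $\widetilde\eta=\eta$ and use
Corollary~\ref{cor:rate}. For consistency, choose a Lipschitz $\widetilde\eta$
making the first term of~\eqref{eq:oracle} arbitrarily small.
Theorem~\ref{thm:main} shows that $\E\rho\to0$ as $H\to\infty$.
\end{proof}

No method has a better rate over H\"older class probabilities on $[0,1]^p$, even
for two classes; this is the lower bound of~\cite{AT} with margin exponent zero.
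Exact balance thus costs at most a constant factor in worst-case excess risk.
Overlap between the fitting samples of different leaves is not needed.

\subsection{Constructing the cuts}

For two classes, sort the projections and slide a window containing half of the
points. The first and last windows are complementary, and the count of either
class changes by at most one at each move. Some window therefore bisects both
classes. For more classes we can keep linear running time by allowing more
thresholds, as Theorem~\ref{thm:minimax} permits. The rounding by linear
dependence below is borrowed from Alon and Graur~\cite{AG}, whose algorithm uses
$O(k\log n)$ thresholds.

\begin{proposition}\label{prop:algorithm}
For fixed $k$, given $n$ sorted points in $k$ classes of even sizes, a common
bisector with at most $8k^3$ thresholds can be found in $O(n)$ arithmetic
operations.
\end{proposition}

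\begin{proof}
We maintain weights in $[0,1]$ whose sum over each class is half its size. They
are zero or one outside at most $k$ runs of consecutive points, and constant on
each run. Initially there is one run, with weight $1/2$.

Let $B=\lceil n^{1/(2k)}\rceil$. In one stage, divide each run into at most $B$
blocks of nearly equal size, and spread the points of each block uniformly over
a unit interval. By the theorem of Stromquist and Woodall~\cite{SW}, for $k$
measures without atoms on an interval and any $\theta\in[0,1]$, some union of at
most $k$ intervals holds the fraction $\theta$ of each. Apply it to each run,
with $\theta$ the weight of that run. The union is found by trying the
$O(B^{2k})=O(n)$ placements of its endpoints in blocks, each of which gives a
linear program of constant size. The new weight of a block is the fraction of
it that is covered.

The class sums are unchanged. Mark both ends of every block containing an
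endpoint; this marks at most $4k^2$ new places. While more than $k$ blocks have
fractional weights, their vectors of class counts are linearly dependent. Move
their weights along a dependence until one becomes zero or one. The remaining
fractional blocks are the new runs. The weights jump only at marked places.

After $2k$ stages every run is a single point. Two fractional weights in one
class can be moved in opposite directions until one is integral. A single
fractional weight cannot remain in a class, because its sum is an integer. The
final weights are zero or one and have at most $8k^3$ jumps.
\end{proof}

With $K=8k^3$, or $K=2$ for two classes, the classifier of
Theorem~\ref{thm:minimax} is therefore built in expected time
$O(n(d+\log n)\log n)$ for fixed $k$.

\section{Other cuts and future work}\label{sec:other}

\subsection{One hyperplane is not enough}

The ham-sandwich theorem provides a bisecting hyperplane for two classes
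whenever $d\ge2$. The next example shows that the second, parallel hyperplane
in our cuts is essential. It adapts the observation of~\cite{Musin2} that ordered
classes over a common base force vertical bisectors.

\begin{proposition}\label{prop:hyperplanes}
Let $d\ge2$, $w\ge1$ and $\varepsilon>0$. There are two equally likely, separated,
absolutely continuous classes in $\R^d$ for which every balanced tree with
hyperplane cuts has error at least $1/2-\varepsilon$. This holds at any depth,
for affine leaves and for one-hidden-layer ReLU leaves of width $w$.
\end{proposition}

\begin{proof}
Write points as $(u,z)\in\R^{d-1}\times\R$. Let the first class be uniform on
\[
 [0,1]^{d-1}\times\bigcup_{i=0}^{L-1}[4i,4i+1],
\]
and let the second be its translate by $6$ in the last coordinate. Restrict both
to a prism over a convex set $B\subset[0,1]^{d-1}$ of positive volume.

Consider a nonvertical hyperplane $z=\ell(u)$. The mass of the second class
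above it exceeds that of the first by the first-class mass of
$\{\ell(u)-6<z\le\ell(u)\}$. This is positive if $\ell$ takes a value in
$(0,4L+3)$ in the interior of $B$. Otherwise both classes lie on one side. Every
common bisector is therefore vertical. By induction all leaves are prisms.

On a vertical line, the prediction of a local network changes at no more than
$w+1$ points. Each interval $[4i,4i+3]$, $1\le i<L$, contains one layer of each
class. On at least $L-w-2$ of these intervals the prediction is constant. The
error is thus at least $(L-w-2)/(2L)$, and it remains to take $L$ large.
\end{proof}

\subsection{Polynomial cuts of low degree}

A $k$-fold cut has degree up to $k$, whereas in fixed dimension polynomial
bisectors already exist in degree $O(k^{1/d})$. The lower order also suffices
for localization. We hide each factor of a cut behind a balanced sign, in the
manner of Chaum's protocol for computing a parity privately~\cite{Chaum}.

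\begin{proposition}\label{prop:degree}
Let the classes be absolutely continuous measures with bounded supports, and let
$\binom{d+s}s>2k$. There is a random balanced tree of depth $kH$, with cuts of
degree at most $2s+1$, whose leaves satisfy the conclusion of
Theorem~\ref{thm:main} for depth $H$ after removal of a null set.
\end{proposition}

\begin{proof}
We replace each $k$-fold bisector by $k$ levels. Write it as a product
$\ell_1\cdots\ell_k$ of affine functions, some possibly constant. Restricting the
classes to its two sides gives $2k$ measures. Put $p_0=1$. At level $i<k$, use
the cut $p_{i-1}\ell_ip_i$, where $p_i\ne0$ has degree at most $s$ and is chosen so
that the cut bisects all $2k$ measures in the current region. The signed masses
are continuous odd functions of $p_i$ on a sphere of dimension at least $2k$, so
the Borsuk--Ulam theorem provides it.

At level $k$ use $p_{k-1}\ell_k$. The product of the $k$ cuts is
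$\ell_1\cdots\ell_k$ times a square. On the current region the last cut therefore
agrees with the original bisector, up to orientation and a null set. Each class
still has equal masses on the two sides, so this cut is balanced too.

Half of the $2^k$ resulting regions lie on each side of the original bisector.
Draw a new direction in each and continue. Observed every $k$ levels, a random
path has the three properties used in the proof of Theorem~\ref{thm:main}.
\end{proof}

In particular, products of three affine functions suffice for up to $d/2$
classes. In fixed dimension the order $k^{1/d}$ cannot be lowered. A polynomial
bisecting arbitrarily small balls about $k$ generic points must, in the limit,
vanish at all of them.

\subsection{Balancing an arbitrary decision tree}

Covering numbers are of little use when the intrinsic dimension is high. An
ordinary decision tree may still be accurate there. Slightly wider neural cuts
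can reproduce it with exact balance.

\begin{theorem}\label{thm:simulate}
Let the sample points be distinct, and let $4^H$ divide every class size. Let
$T$ be a complete decision tree of depth $H$ with constant leaf labels and affine
tests that do not vanish on the sample. There is a balanced tree of depth $2H$
whose cuts and leaves are one-hidden-layer ReLU networks of width at most $8k+8$
and which agrees with $T$ on the sample. It can be made to agree with $T$ on any
given bounded set, apart from a subset of arbitrarily small volume.
\end{theorem}

\begin{proof}
Fix a linear form $t(x)$ that is injective on the sample. We first need a signed
necklace theorem: for any signs $s(x)$ on classes of even sizes, there is a sign
function $\sigma(t)$ with at most $k$ changes such that $\sigma s$ sums to zero on
each class. Represent the points by consecutive unit intervals. The theorem of
Hobby and Rice~\cite{HobbyRice} gives a sign function with at most $k$ changes
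orthogonal to any $k$ integrable functions, and hence a fractional solution. If
a change lies inside an interval of some class, parity forces a second change
inside an interval of that class. Move the two, preserving the sum, until one
reaches an endpoint or cancels another change. Repetition removes all such
changes.

We maintain the following description. A region at depth $2h$ is a union of
$w\le3k+4$ sets $T_a\cap\{t\in I_a\}$, where the $I_a$ are disjoint intervals and
each $T_a$ is a region of $T$ at depth $h$. For $t(x)\in I_a$, let $s(x)$ be the sign
of the test at $T_a$, and cut by $\sigma s$. This cut is balanced. Each child is
described by at most $w+k$ intervals, now paired with regions of $T$ at depth
$h+1$.

Next put a marker in each of these intervals, omitting one if their number is
odd. Apply Theorem~\ref{thm:necklace} with the markers as an additional class.
Each child receives at most $(w+k)/2$ pieces with a marker and at most $k+2$
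without one. The total is at most $3k+4$, as required. At depth $2H$, the label
given by $T$ is a step function of $t$ in each leaf.

It remains to express these functions by networks. For an affine function $\ell$
and large $M$,
\[
 \relu\bigl(M(t-t_0)+\ell\bigr)-\relu\bigl(M(t-t_0)\bigr)
\]
equals zero for $t<t_0$ and $\ell$ for $t>t_0$, throughout a given bounded set and
outside an arbitrarily thin slab. Thus two units per interval select among at
most $4k+4$ affine functions according to the value of $t$. Taking $\ell=1$, with
vector output weights, gives the leaf scores. Choose all the slabs to avoid the
sample and to have small total volume in the given set.
\end{proof}

\subsection{Questions for further work}

\paragraph{Affine leaves for many overlapping classes.}
Some nonlinearity in the leaves is necessary when $k=d+2$. Take small balls at
the vertices of a simplex and at an interior point. Let the class densities be
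constant on each ball, with an invertible matrix of masses. Let class~1 be the
most likely at the vertices and class~2 inside. Every balanced region contains
the same fraction of each ball, and the convex set on which affine scores
predict class~1 cannot be correct on all of them. Do affine leaves always suffice
for absolutely continuous classes when $3\le k\le d+1$?

\paragraph{The additive term in the depth.}
Can the dependence on $k$ in~\eqref{eq:depth} be made logarithmic? The linear
dependence enters only when we count the families of $k+1$ groups in
Proposition~\ref{prop:second}. We also do not know whether the term $m\log m$ can
be replaced by $O(m)$.

\paragraph{Balance as a guide for greedy construction.}
Our results show that balance need not cost accuracy or much depth. They do not
explain why it sometimes improves a greedy tree, as it does in the experiments
of~\cite{Musin2}. Those experiments use single hyperplanes, so by
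Proposition~\ref{prop:hyperplanes} any explanation must use special properties
of the classes.

\end{document}
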